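# Optimal chi-square mixture envelopes for the Maxwell-Jüttner distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In even dimensions, the kinetic energy of a Maxwell-Jüttner particle, divided by the temperature, has a finite gamma mixture law. In odd dimensions, it can be generated by rejection from a mixture of unit-scale gamma densities whose shape parameters are multiples of $1/2$, that is, from a rescaled chi-square mixture. We find the best envelope of this kind for every odd dimension $d\ge3$ and every temperature. It has $d+3$ components, and its points of contact with the target come from a Gauss quadrature rule that does not depend upon the temperature. The expected number of iterations is less than $1.0008$ when $d=3$. At the worst temperature it is $1+\Theta(\lambda^{-d})$, where $\lambda=7.430\ldots$ is an explicit algebraic number. If arbitrary positive shape parameters are allowed at unit scale, the worst-case value is still at least $1+e^{-Cd}$ for an absolute constant $C$.

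**KEYWORDS AND PHRASES.** Random variate generation. Rejection method. Maxwell-Jüttner distribution. Gamma mixtures. Lower bounds. Gauss quadrature. One-sided approximation.

**MATHEMATICS SUBJECT CLASSIFICATIONS:** Primary 65C10. Secondary 41A29, 65D32.

## 1. Introduction

The Maxwell-Jüttner law (Jüttner, 1911) with inverse temperature $\alpha>0$ has a density proportional to $\exp(-\alpha\sqrt{1+\|y\|^2})$, $y\in\mathbb R^d$. If $X$ is the length of such a random vector, then $Z=\alpha(\sqrt{1+X^2}-1)$ has density

$$g(z)=c_{d,\alpha}\,z^{\frac{d-2}{2}}(z+2\alpha)^{\frac{d-2}{2}}(z+\alpha)e^{-z},\qquad z>0. \tag{1}$$

Write $\gamma_a(z)=z^{a-1}e^{-z}/\Gamma(a)$. Devroye (2025) observed that $g$ is a finite mixture of the densities $\gamma_a$ when $d$ is even. For odd $d$, he used the inequality $\sqrt{z+2\alpha}\le\sqrt z+\sqrt{2\alpha}$ to obtain an envelope of the form

$$h(z)=\sum_{a\in\{1/2,\,1,\,3/2,\,\ldots\}}q_a\gamma_a(z)\ \ge\ g(z),\qquad z>0, \tag{2}$$

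with all $q_a\ge0$. Each component is the law of half a chi-square random variable. Rejection from $h$ takes $\sum_a q_a$ iterations on average (Devroye, 1986). For his envelope this rejection constant is at most $\sqrt2$.

We ask how small it can be. Throughout, $d\ge3$ is odd, and $R_d(\alpha)$ denotes the infimum of $\sum_aq_a$ over all envelopes (2). The weights may depend upon $d$ and $\alpha$ in any way, and infinitely many of them may be positive. Theorem 1 identifies the unique optimal envelope and gives a formula for $R_d(\alpha)$. Theorem 2 shows that $R_3(\alpha)<1.0008$ for all $\alpha$. Theorem 3 states that

$$c\lambda^{-d}\le\sup_{\alpha>0}R_d(\alpha)-1\le C\lambda^{-d},\qquad\lambda=7.430\ldots.$$

Here and below, $c$ and $C$ are positive absolute constants whose values may change from line to line. Theorem 4 gives an exponential lower bound, with an unspecified base, for mixtures of the $\gamma_a$ over all real $a>0$. Thus no choice of unit-scale gamma components removes the difference between even and odd dimensions.

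For $d=3$, Sobol (1976) used rejection from one gamma density. Canfield, Howard and Liang (1987) introduced a four-term envelope of type (2), whose acceptance probability is about $72\%$ at the worst temperature. Zenitani and Nakano (2022) raised this to about $95\%$ by tuning two of the four weights with a grid search. Our envelope has six terms and accepts with probability above $99.92\%$. Other rejection methods are due to Swisdak (2013) and Zenitani (2024). For general $d$, Devroye (2025) also gave a method based on log-concavity, with uniformly bounded expected time. We know of no earlier lower bound for the class (2).

Our main tools are classical. Hermite interpolation at quadrature nodes solves one-sided polynomial approximation problems (Bojanic and DeVore, 1966), and errors under varying weights are governed by equilibrium measures (Saff and Totik, 1997). A majorizing polynomial gives a mixture only if its coefficients are nonnegative. We show that for the density (1) they always are.

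## 2. A family of envelopes

Set $t=\sqrt z$, $b=2\alpha$, $k=(d+3)/2$, and

$$F(t)=t\,(t^2+b/2)\,(t^2+b)^{\frac{d-2}{2}},\qquad w(t)=t^{d-2}e^{-t^2}.$$

The density of $\sqrt Z$ is proportional to $Fw$. The square root of a gamma variate with parameter $(d-1+j)/2$ has density proportional to $t^jw(t)$. Hence

$$R_d(\alpha)=\inf\left\{\frac{\int_0^\infty Qw}{\int_0^\infty Fw}\ :\ Q(t)=\sum_{j\ge2-d}p_jt^j,\ \ p_j\ge0,\ \ Q\ge F\text{ on }(0,\infty)\right\}, \tag{3}$$

where $j$ runs over integers.

**LEMMA 1.** *For $t>0$,*

$$F^{(2k)}(t)=-\frac{(d+2)(d+4)(d!!)^2}{2d}\;b^{k}\,t\;\frac{(2d+3)b+(d-3)t^2}{(t^2+b)^{(d+8)/2}}<0.$$

**Proof.** By scaling, we may take $b=1$. Put $f_n(t)=(1+t^2)^{n/2}$. For odd $n\ge1$, we have the classical identity

$$f_n^{(n+1)}=(n!!)^2f_{-n-2}.$$

Indeed, the left side is a polynomial times $f_{-n-2}$. The expansion of $f_n$ at infinity shows that the left side is $O(t^{-n-2})$, so the polynomial is constant. Its value at zero is $(n+1)!\binom{n/2}{(n+1)/2}=(n!!)^2$.

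Since $F=f_{d+2}'/(d+2)-f_d'/(2d)$, we obtain

$$F^{(d+3)}=(d!!)^2\left((d+2)f_{-d-4}'-\frac{f_{-d-2}'''}{2d}\right).$$

Now substitute $f'_{-d-4}=-(d+4)\,t\,(1+t^2)f_{-d-8}$ and $f'''_{-d-2}=(d+2)(d+4)\,t\,(3-(d+3)t^2)f_{-d-8}$. □

Fix nodes $0<t_1<\cdots<t_k$, and let $\Pi(t)=\prod_i(t-t_i)$. The Hermite interpolant of a smooth function $f$ on $(0,\infty)$ is the polynomial $P_f$ of degree at most $2k-1=d+2$ that matches $f$ and $f'$ at the nodes. By the Hermite-Genocchi formula (see de Boor, 2005),

$$f(t)-P_f(t)=\frac{\Pi(t)^2}{(2k)!}\,\mathbf E f^{(2k)}(S), \tag{4}$$

where $S$ is a convex combination of the $2k+1$ numbers $t,t_1,t_1,\ldots,t_k,t_k$, with weights uniformly distributed on the simplex.

**LEMMA 2.** *For any choice of nodes, the Hermite interpolant $P(t)=\sum_{j=0}^{d+2}p_jt^j$ of $F$ satisfies $P\ge F$ on $(0,\infty)$, with equality only at the nodes. All its coefficients are positive.*

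**Proof.** The first claim follows from (4) and Lemma 1. For the second, fix $i\in\{0,\ldots,d+2\}$, let $\theta=t\,\frac{d}{dt}$, and define

$$\Theta_i=\prod_{0\le j\le d+2,\ j\ne i}(\theta-j).$$

As $(\theta-j)f=t^{j+1}(t^{-j}f)'$, Rolle's theorem shows that each factor lowers the number of positive zeros, counted with multiplicity, by at most one. There are $2k-1$ factors, and $P-F$ has at least $2k$ positive zeros. Therefore, for some $x>0$,

$$p_i\prod_{j\ne i}(i-j)=\phi(x),\qquad\text{where }\phi(t)=t^{-i}\,\Theta_iF(t). \tag{5}$$

The product has $d+2-i$ negative factors, so it is negative for even $i$ and positive for odd $i$. The function $\phi$ is strictly decreasing, because

$$t^{i+1}\phi'(t)=\prod_{j=0}^{d+2}(\theta-j)F(t)=t^{2k}F^{(2k)}(t)<0.$$

Near zero, $F$ is a convergent series in the odd powers $t,t^3,\ldots$. If $i$ is even, $\Theta_i$ annihilates all of these up to $t^{d+2}$. Then $\phi(0+)=0$, and so $\phi<0$.

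Near infinity, $F$ is a convergent series in the even powers $t^{d+1},t^{d-1},\ldots$. If $i$ is odd, $\Theta_i$ annihilates all of these down to $t^0$. Then $\phi(\infty)=0$, and so $\phi>0$.

In both cases, (5) gives $p_i>0$. □

## 3. The optimal algorithm

By Lemma 2, every set of nodes yields an envelope (2). We take the zeros of the orthogonal polynomial of degree $k$ for the weight $w$ on $(0,\infty)$. These depend only upon $d$. They are the nodes of the Gauss rule: there are weights $\omega_i>0$ such that $\int_0^\infty fw=\sum_i\omega_if(t_i)$ for every polynomial $f$ of degree at most $2k-1$ (see Gautschi, 2004).

```
input:  α > 0, odd d ≥ 3
once for each d:
        find the k = (d+3)/2 Gauss nodes for the weight w
once for each α:
        compute the Hermite interpolant P(t) = Σ p_j t^j of F
        set r_j ← p_j Γ((d−1+j)/2), 0 ≤ j ≤ d+2
repeat  pick J in {0,...,d+2} with probabilities proportional to r_j
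        let Z be gamma with parameter (d−1+J)/2
        let W be uniform on [0,1]
until   W P(√Z) ≤ F(√Z)
        (Z has density (1))
return  X ← √((1 + Z/α)² − 1)
```

No Bessel function is needed. In exact real arithmetic, the set-up for a new $\alpha$ takes $O(d^2)$ operations. An iteration takes $O(d)$ operations, as does the generation of a random direction in $\mathbb R^d$. By Lemma 2, approximate nodes still give the correct output distribution.

**THEOREM 1.** *For odd $d\ge3$ and $\alpha>0$, the envelope used by this algorithm is the unique optimal envelope of the form (2). Its expected number of iterations is*

$$R_d(\alpha)=\frac{\sum_{i=1}^k\omega_iF(t_i)}{\int_0^\infty Fw}>1.$$

**Proof.** By Lemma 2, $P$ is admissible in (3), and

$$\int_0^\infty Fw<\int_0^\infty Pw=\sum_i\omega_iP(t_i)=\sum_i\omega_iF(t_i).$$

For every integer $j$, the derivative of order $2k$ of $t^j$ is nonnegative on $(0,\infty)$. It is positive unless $0\le j\le d+2$. By (4), $t^j$ lies above its own Hermite interpolant. Integration gives

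$$\int_0^\infty t^jw(t)\,dt\ge\sum_i\omega_it_i^j,\qquad j\ge2-d,$$

with strict inequality unless $0\le j\le d+2$. Thus every admissible $Q$ satisfies

$$\int_0^\infty Qw\ge\sum_i\omega_iQ(t_i)\ge\sum_i\omega_iF(t_i).$$

If equality holds throughout, then $Q$ is a polynomial of degree at most $d+2$ that agrees with $F$ at the nodes. Since $Q\ge F$, the derivatives agree there too, and $Q=P$. □

For $d=3$, the weight is proportional to the density of $T=\sqrt E$, where $E$ is standard exponential. The moments $\mathbf ET^j=\Gamma(1+j/2)$ give

$$\Pi(t)=t^3-\frac{\sqrt\pi\,(20-6\pi)\,t^2-(21\pi-64)\,t+\sqrt\pi\,(9\pi-28)}{32-10\pi}.$$

The nodes are approximately $0.378$, $1.086$ and $2.027$. Also,

$$t_1t_2t_3=0.8325\ldots,\qquad\mathbf E\,\Pi(T)^2=\mathbf E\,T^3\Pi(T)=0.0484\ldots. \tag{6}$$

**THEOREM 2.** *For all $\alpha>0$, $R_3(\alpha)<1.0008$.*

**Proof.** By Lemma 1 and the weighted arithmetic-geometric mean inequality,

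$$-\frac{F^{(6)}(t)}{6!}=\frac{21}{32}\,\frac{b^4t}{(t^2+b)^{11/2}}\le\frac{21}{32}\cdot\frac{16\cdot7^{7/2}}{11^{11/2}}\cdot\frac{\sqrt b}{t^3}\le\frac{0.0179\sqrt b}{t^3}.$$

In (4), dropping the contribution of $t$ gives $S\ge YS'$. Here $Y$ is beta$(6,1)$, and $S'$ is an independent uniform convex combination of $t_1,t_1,t_2,t_2,t_3,t_3$. We have $\mathbf EY^{-3}=2$. The Hermite-Genocchi formula for the fifth divided difference of $1/t$ gives $\mathbf E(S')^{-6}=(t_1t_2t_3)^{-2}$. By the Cauchy-Schwarz inequality, $\mathbf ES^{-3}\le2/(t_1t_2t_3)$. Hence, by (6),

$$\mathbf E\{P(T)-F(T)\}\le0.0485\cdot0.0179\cdot\frac{2}{0.832}\,\sqrt b<0.0021\sqrt b.$$

The function $z\mapsto(z+b/2)\sqrt{z+b}=(z+b)^{3/2}-(b/2)\sqrt{z+b}$ is convex. Jensen's inequality for the density $\gamma_{3/2}$ yields

$$\mathbf EF(T)\ge\frac{\sqrt\pi}{4}(b+3)\sqrt{b+3/2}\ge\frac32\sqrt{\pi b}.$$

The last step holds because $(b+3)^2(b+3/2)-36b=b^3+(7.5b^2-18b+13.5)$, and the quadratic has no real root. Finally, $0.0021/(1.5\sqrt\pi)<0.0008$. □

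For comparison, numerical evaluation of the formula in Theorem 1 gives $R_3(1)\approx1.0002$.

## 4. The exact rate

Define

$$m=\sqrt{\frac{2+\sqrt7}{6}},\qquad r=\frac1{2m},\qquad s=\sqrt{m^2-r^2},\qquad\lambda=\frac{m\,(2m+7^{1/4})^2}{s\,(m^2+r^2+7^{1/4}r)}=7.430\ldots.$$

Note that $s^2+2m^2=2$.

**THEOREM 3.** *For all odd $d\ge3$ and all $\alpha>0$, $R_d(\alpha)\le1+C\lambda^{-d}$. If $\alpha=(5+\sqrt7)\,d/24$, then $R_d(\alpha)\ge1+c\lambda^{-d}$.*

In this section we substitute $t=u\sqrt d$ and put $\beta=2\alpha/d$. After dropping constant factors, which cancel in (3), we have

$$F(u)=u\,(u^2+\beta/2)(u^2+\beta)^{\frac{d-2}{2}},\qquad w(u)=u^{-2}e^{-dV(u)},\qquad V(u)=u^2-\log|u|.$$

**The equilibrium measure.** Let $A=m-s$ and $B=m+s$, so that $0<A<B$ and $AB=r^2$. Let $\rho(\zeta)=\sqrt{(\zeta-A)(\zeta-B)}$ be the branch that is analytic off $[A,B]$ and asymptotic to $\zeta$ at infinity. Put

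$$J(\zeta)=2\zeta-\frac1\zeta-2\left(1+\frac m\zeta\right)\rho(\zeta).$$

There is no pole at zero, because $\rho(0)=-r$ and $2mr=1$. At infinity, $J(\zeta)=1/\zeta+O(\zeta^{-2})$, because $s^2+2m^2=2$. By Cauchy's formula, $J(\zeta)=\int(\zeta-v)^{-1}\mu(dv)$, where $\mu$ is the probability measure with density

$$\frac2\pi\left(1+\frac mv\right)\sqrt{(v-A)(B-v)},\qquad A\le v\le B.$$

The potential $U(\zeta)=\int\log|\zeta-v|\,\mu(dv)$ is continuous in the plane. For real $u\neq0$ we have $(U-V)'(u)=-2(1+m/u)\operatorname{Re}\rho(u)$. This is positive on $(0,A)$, zero on $[A,B]$, and negative on $(B,\infty)$. So, for a constant $\ell$,

$$U-V\le\ell\ \text{ on }(0,\infty),\qquad U-V=\ell\ \text{ on }[A,B]. \tag{7}$$

For $u=m-s\cosh\varphi$ with $\varphi\ge0$,

$$U(u)=\ell+u^2+2\varphi+(m+u)\,s\sinh\varphi-\log(m\cosh\varphi+r\sinh\varphi-s).$$

Indeed, the two sides agree at $\varphi=0$ and have the same derivative. At $u=-m$ we have $s\cosh\varphi=2m$ and $s\sinh\varphi=7^{1/4}$, and therefore

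$$U(-m)-V(m)-\ell=\log\lambda. \tag{8}$$

The next lemma places nodes at centers of mass, a standard device in weighted approximation (see Totik, 1994).

**LEMMA 3.** *There are distinct nodes $u_1,\ldots,u_k\in[A,B]$ such that $\Pi(u)=\prod_i(u-u_i)$ satisfies*

$$|\Pi(u)|\le Ce^{kU(u)}\ \text{ for all real }u,\qquad|\Pi(-m)|\ge e^{kU(-m)}.$$

**Proof.** Split $[A,B]$ into consecutive intervals $I_1,\ldots,I_k$ of $\mu$-measure $1/k$. Let $Y_i$ have law $\mu$ conditioned on $I_i$, and take $u_i=\mathbf EY_i$. Then

$$\log|\Pi(u)|-kU(u)=\sum_i\Delta_i,\qquad\Delta_i=\log|u-u_i|-\mathbf E\log|u-Y_i|.$$

At $u=-m$, each $\Delta_i$ is nonnegative by Jensen's inequality.

The density of $\mu$ at its $p$-quantile is within constant factors of $\min(p,1-p)^{1/3}$. Hence the length $|I_i|$ is within constant factors of $k^{-2/3}\min(i,k+1-i)^{-1/3}$. It follows that $Y_i$ has density at most $C/|I_i|$, and that

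$$|I_l|\ge c\,|I_i|\,(1+|i-l|)^{-1/3}\qquad\text{for all }i,l. \tag{9}$$

Let $\delta_i$ be the distance from $u$ to $I_i$. If $\delta_i\le|I_i|$, then $\Delta_i\le\mathbf E\log(2|I_i|/|u-Y_i|)\le C$ by the density bound. Otherwise, a Taylor expansion about $u_i$ gives $\Delta_i\le|I_i|^2/(2\delta_i^2)$, as the linear term has mean zero.

Let $I_j$ be an interval nearest to $u$. Summing (9) over the intervals between $I_i$ and $I_j$ gives $\delta_i\ge c\,|I_i|\,|i-j|^{2/3}$ when $|i-j|\ge2$. Thus $\Delta_i\le C(1+|i-j|)^{-4/3}$ for all $i$, and $\sum_i\Delta_i\le C$. □

**A contour.** Let $\vartheta=-\arctan(m/\sqrt\beta)$. For real $\tau$, define

$$\zeta(\tau)=\sqrt\beta\tan(\vartheta+i\tau),\qquad N(\tau)=\frac{\sqrt\beta}{\cos(\vartheta+i\tau)}.$$

Then $N^2=\zeta^2+\beta$ and $\zeta'=iN^2/\sqrt\beta$. The curve $\zeta(\tau)$ is the circular arc in the left half-plane that joins $-i\sqrt\beta$ to $i\sqrt\beta$ through $\zeta(0)=-m$. The function $F$ extends analytically to the complement of the closed arc. It is $O(|\zeta|^{d+1})$ at infinity, and has opposite boundary values on the two sides of the arc.

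Let $H$ be analytic off a compact interval in $(0,\infty)$, with $H(\zeta)=O(|\zeta|^{-d-4})$ at infinity. Deforming a contour that closely surrounds this interval onto the arc, we get

$$\left|\oint FH\,d\zeta\right|=\frac2{\sqrt\beta}\left|\int_{-\infty}^\infty\zeta\,(\zeta^2+\beta/2)\,N^d\,H(\zeta)\,d\tau\right|. \tag{10}$$

The formula for a difference of tangents and the identity $|\sin(x+i\tau)|^2=\sin^2x+\sinh^2\tau$ give, for $v>0$,

$$\frac{|\zeta(\tau)-v|^2}{|N(\tau)|^2}=\frac{(m+v)^2}{m^2+\beta}+\frac{v^2+\beta}{\beta}\sinh^2\tau.$$

Put $\sigma=(1+\beta)\beta^{-1/2}\sinh\tau$. For all $v\in[A,B]$ and $\beta>0$, it follows that

$$\frac{|N(\tau)|}{|\zeta(\tau)-v|}\le\frac{\sqrt{m^2+\beta}}{m+v}\,(1+c\sigma^2)^{-1/2}. \tag{11}$$

**Proof of Theorem 3.** We compare the integrals of $Fw$ and $(P-F)w$ with

$$M=d^{-1/2}(m^2+\beta)^{d/2}e^{-dV(m)}.$$

*The integral of $Fw$.* Write

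$$F(u)w(u)=\frac{u^2+\beta/2}{u\,(u^2+\beta)}\,e^{d\psi(u)},\qquad\psi(u)=\tfrac12\log(u^2+\beta)-V(u).$$

For every $\beta$, we have $-2-2u^{-2}\le\psi''(u)\le-2$. On one of the two intervals of length $d^{-1/2}$ that have $m$ as an endpoint, $\psi'(m)(u-m)\ge0$. On that interval $u\ge m-3^{-1/2}>0.3$, so $\psi\ge\psi(m)-C/d$. Thus

$$\int_0^\infty Fw\ge cM\qquad\text{for all }\beta>0. \tag{12}$$

For $\beta=\beta^*=(5+\sqrt7)/12$, we have

$$\psi'(m)=\frac m{m^2+\beta}-2m+\frac1m=0.$$

Then $\psi(u)\le\psi(m)-(u-m)^2$. As $u^{-1}e^{\psi(u)}$ is bounded, $Fw\le Ce^{(d-1)\psi}$, and

$$\int_0^\infty Fw\le CM\qquad\text{for }\beta=\beta^*. \tag{13}$$

*The upper bound.* Let $P$ be the Hermite interpolant of $F$ at the nodes of Lemma 3. It is admissible in (3) by Lemma 2. For $u>0$, Hermite's remainder formula reads

$$F(u)-P(u)=\frac{\Pi(u)^2}{2\pi i}\oint\frac{F(\zeta)\,d\zeta}{\Pi(\zeta)^2(\zeta-u)}.$$

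We apply (10). The polynomial $\Pi^2$ has $d+3$ linear factors $\zeta-v$, all with $v\in[A,B]$. We use (11) for $d$ of them. On the arc, $|\zeta-v|^2\ge|\zeta|^2+A^2$, so $|\zeta^2+\beta/2|$ is at most $C(1+\beta)$ times the modulus of the product of the other three. Also, $|\zeta|\le|\zeta-u|$. Since $(1+\beta)\beta^{-1/2}d\tau\le d\sigma$, we obtain

$$P(u)-F(u)\le C(m^2+\beta)^{d/2}\,\frac{\Pi(u)^2}{\Pi(-m)^2}\int_{-\infty}^\infty(1+c\sigma^2)^{-d/2}\,d\sigma.$$

The last integral is at most $Cd^{-1/2}$. By Lemma 3 and (7),

$$\int_0^\infty\Pi^2w\le Ce^{(d-3)\ell}\int_0^\infty u^{-2}e^{6U(u)-3V(u)}\,du\le Ce^{d\ell},\qquad\Pi(-m)^2\ge c\,e^{dU(-m)}.$$

By (8), $\int_0^\infty(P-F)w\le C\lambda^{-d}M$. Together with (12), this proves the upper bound.

*The lower bound.* Take $\beta=\beta^*$, and let $P$ now be the optimal polynomial of Theorem 1. Since $\mu$ has mass one,

$$G(\zeta)=\exp\int\log(\zeta-v)\,\mu(dv)$$

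is single-valued, analytic and free of zeros off $[A,B]$. It satisfies $|G|=e^U$ and $G'/G=J$, and it is asymptotic to $\zeta$ at infinity. Put $H=G^{-d-4}$. As $P$ has degree $d+2$, we have $\oint PH\,d\zeta=0$. Shrinking the contour onto $[A,B]$ and using (7) gives

$$\left|\oint FH\,d\zeta\right|\le2\int_A^B(P-F)\,e^{-(d+4)U}\le Ce^{-d\ell}\int_0^\infty(P-F)w. \tag{14}$$

The integrand on the right of (10) is $\chi(\tau)\Phi(\tau)^d$, where

$$\chi=\zeta\,(\zeta^2+\beta/2)\,G(\zeta)^{-4},\qquad\Phi=N/G(\zeta).$$

Neither function depends upon $d$. The first is bounded and continuous, with $\chi(0)\ne0$. Integrating the logarithm of (11) with respect to $\mu$ shows that

$$|\Phi(\tau)|\le|\Phi(0)|\,(1+c\tau^2)^{-1/2},\qquad|\Phi(0)|=\sqrt{m^2+\beta}\;e^{-U(-m)}. \tag{15}$$

Since $J(-m)=-2m+1/m$,

$$\frac{\Phi'(0)}{\Phi(0)}=\zeta'(0)\left(\frac{-m}{m^2+\beta}-J(-m)\right)=-\zeta'(0)\,\psi'(m)=0.$$

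Hence $\Phi(\tau)/\Phi(0)=1-\kappa\tau^2+O(\tau^3)$, where $\operatorname{Re}\kappa>0$ by (15). Substitute $\tau=x/\sqrt d$. By (15), the integrand below is dominated by $C/(1+cx^2)$, so

$$\int_{-\infty}^\infty\chi(x/\sqrt d)\left(\frac{\Phi(x/\sqrt d)}{\Phi(0)}\right)^d dx\longrightarrow\chi(0)\sqrt{\pi/\kappa}\ne0.$$

For large $d$, the left side of (14) is therefore at least $c\,d^{-1/2}|\Phi(0)|^d$. By (8), $\int_0^\infty(P-F)w\ge c\lambda^{-d}M$, and (13) gives the lower bound. The finitely many remaining values of $d$ are covered by the strict inequality in Theorem 1. □

## 5. Arbitrary shape parameters

Gamma variates with any shape parameter are easy to generate, so one might try to enlarge the class (2). This can improve the exponent in Theorem 3 by at most a constant factor.

**THEOREM 4.** *Let $d\ge3$ be odd and $\alpha>0$. There is a number $\varepsilon(d,\alpha)>0$ such that every positive measure $q$ on $(0,\infty)$ with $\int\gamma_a\,q(da)\ge g$ has total mass at least $1+\varepsilon(d,\alpha)$. For $\alpha=d$, one can take $\varepsilon(d,\alpha)=e^{-Cd}$.*

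**Proof.** Let $h=\int\gamma_a\,q(da)$ have integral $1+\varepsilon$. We may assume that $\varepsilon\le1$. For $f=g$ or $f=h$, define

$$L_f(y)=\int_0^\infty f(z)\,e^{-(e^y-1)z}\,dz,\qquad y\ge0.$$

Since $h\ge g$, we have $0\le L_h-L_g\le\varepsilon$ on $[0,\infty)$. The function $L_h(y)=\int e^{-ay}q(da)$ extends analytically to $\operatorname{Re}y>0$. It is continuous up to the boundary and bounded by $2$.

Let $\nu=(d+1)/2$, which is an integer, and let $I_\nu$ and $K_\nu$ be the modified Bessel functions. The normalizing integral of the Maxwell-Jüttner law is $\alpha^{1-\nu}K_\nu(\alpha)$ times a factor that depends only upon $d$ (Devroye, 2025). Therefore,

$$L_g(y)=e^{(1-\nu)y+p-\alpha}\,\frac{K_\nu(p)}{K_\nu(\alpha)},\qquad p=\alpha e^y.$$

This extends to an entire function of $y$. For integer $n$, the continuation of $K_\nu$ obeys

$$K_\nu(pe^{n\pi i})=(-1)^{n\nu}K_\nu(p)-(-1)^{(n-1)\nu}\,n\pi i\,I_\nu(p) \tag{16}$$

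(Abramowitz and Stegun, 1972, 9.6.31). So, for real $y$,

$$|L_g(y+2\pi i)|\ge2\pi\,e^{(1-\nu)y+p-\alpha}\,\frac{I_\nu(p)}{K_\nu(\alpha)}. \tag{17}$$

The right side tends to infinity with $y$. Choose $y_0>0$ at which it is at least $3$.

Let $\Omega$ be the rectangle $0<\operatorname{Re}y<2y_0$, $0<\operatorname{Im}y<3\pi$, and put $\Lambda=2+\sup_\Omega|L_g|$. The function $|L_h-L_g|$ is at most $\Lambda$ on $\Omega$, at most $\varepsilon$ on the bottom side, and at least $1$ at $y_0+2\pi i$. Let $\eta>0$ be the harmonic measure of the bottom side, seen from that point. The two-constants theorem (see Ransford, 1995) gives $1\le\varepsilon^\eta\Lambda^{1-\eta}$. Thus $\varepsilon\ge\Lambda^{-1/\eta}$, which proves the first claim.

Now let $\alpha=d$. From $K_\nu(p)=\int_0^\infty e^{-p\cosh x}\cosh(\nu x)\,dx$, we get

$$K_\nu(d)\ge e^{-2d},\qquad K_\nu(p)\le\sqrt{2\pi/p}\;e^{-p+\nu^2/(2p)}\le1\quad\text{for }p\ge d.$$

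Also, $I_\nu(ed)\ge(ed/2)^\nu/\nu!\ge1$. By (17) we may take $y_0=1$, so that $\eta$ is an absolute constant.

It remains to bound $\Lambda$. For $|\arg p|\le\pi/2$ and $|p|\ge d$, the representation

$$K_\nu(p)=\sqrt{\frac\pi{2p}}\,\frac{e^{-p}}{\Gamma(\nu+1/2)}\int_0^\infty e^{-x}x^{\nu-1/2}\left(1+\frac x{2p}\right)^{\nu-1/2}dx$$

gives $|K_\nu(p)|\le e^{|p|}K_\nu(|p|)\le e^{|p|}$. Moreover, $|I_\nu(p)|\le e^{|p|}$. On $\Omega$ we have $d\le|p|\le e^2d$, and (16) with $0\le n\le3$ shows that $|K_\nu(p)|\le(1+3\pi)e^{|p|}$ there. Hence $\Lambda\le e^{Cd}$, and the second claim follows. □

Theorems 3 and 4 show that with arbitrary shape parameters, the best worst-case rejection constant is $1+e^{-\Theta(d)}$. We have not determined the exact exponent for this larger class. The lower bounds do require the unit scale. If the scale may vary, the identity $(z+2\alpha)^{-1/2}=\int_0^\infty(\pi x)^{-1/2}e^{-x(z+2\alpha)}dx$ writes $g$ exactly as a continuous gamma mixture, although one must then sample from the mixing law.

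## 6. References

M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*, Dover, New York, 1972.

R. Bojanic and R. DeVore, "On polynomials of best one sided approximation," *L'Enseignement Mathématique*, vol. 12, pp. 139–164, 1966.

C. de Boor, "Divided differences," *Surveys in Approximation Theory*, vol. 1, pp. 46–69, 2005.

E. Canfield, W. M. Howard, and E. P. Liang, "Inverse Comptonization by one-dimensional relativistic electrons," *The Astrophysical Journal*, vol. 323, pp. 565–574, 1987.

L. Devroye, *Non-Uniform Random Variate Generation*, Springer-Verlag, New York, 1986.

L. Devroye, "Sampling from the Maxwell-Juttner distribution," Manuscript, School of Computer Science, McGill University, 2025.

W. Gautschi, *Orthogonal Polynomials: Computation and Approximation*, Oxford University Press, Oxford, 2004.

F. Jüttner, "Das Maxwellsche Gesetz der Geschwindigkeitsverteilung in der Relativtheorie," *Annalen der Physik*, vol. 339, pp. 856–882, 1911.

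T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer-Verlag, Berlin, 1997.

I. M. Sobol, "On modeling certain distributions similar to gamma distribution," in: *Monte Carlo Methods in Computational Mathematics and Mathematical Physics*, pp. 24–29, Novosibirsk, 1976.

M. Swisdak, "The generation of random variates from a relativistic Maxwellian distribution," *Physics of Plasmas*, vol. 20, p. 062110, 2013.

V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Mathematics, vol. 1569, Springer-Verlag, Berlin, 1994.

S. Zenitani, "Modifications to Swisdak (2013)'s rejection sampling algorithm for a Maxwell-Jüttner distribution in particle simulations," *Physics of Plasmas*, vol. 31, p. 094501, 2024.

S. Zenitani and S. Nakano, "Loading a relativistic kappa distribution in particle simulations," *Physics of Plasmas*, vol. 29, p. 113904, 2022.
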